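# Computing the DDP-step on a graph: the price of feedback is a logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Newton-step of a function takes $O(n)$ flops if its computational graph has $n$ vertices and bounded tree-width. DDP and iLQR additionally feed the true nonlinear states back during their forward pass, and we determine what this feedback costs. On a graph of width $\tau$, a step takes $O(n\tau^3\log n)$ flops for every evaluation order, and $O(n\tau^3)$ flops for a suitable depth-first order. The logarithm cannot be removed: on a graph of width 2, there is an order for which every arithmetic algorithm needs $\Omega(n\log n)$ operations. The same tight bound holds for Kalman filtering with out-of-sequence measurements and for the Cholesky pivots of a tree-structured matrix in a prescribed order.

## 1. Introduction

Differential Dynamic Programming (DDP) (Jacobson & Mayne, 1970), nonlinear stagewise-Newton (Liao & Shoemaker, 1992) and iLQR (Li & Todorov, 2004) choose each control after seeing the true effect of the earlier ones. On a chain this feedback is free, since these methods and Newton's method all take linear time per iteration.

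Srinivasan & Todorov (2021) extended the linear-time Newton-step to computational graphs of bounded tree-width; see also Rahimi (2026) for layered networks. Their table of DDP methods has four rows. The three named above use nonlinear back-substitution, which they derive only on the chain. Extensions to delays (Fan & Theodorou, 2016) and skip connections (Liu et al., 2020) augment the state with every value that is still needed. There can be $\Theta(n)$ such values even at bounded width.

This paper asks whether feedback remains free on graphs of bounded width. We show that it does if the evaluation order may be chosen, and that its worst-case cost is a factor $\Theta(\log n)$ if the order is prescribed.

The algorithm reuses messages as in adaptive inference (Delcher et al., 1996; Papachristoudis & Fisher, 2015). The main work is the lower bound. Logarithmic lower bounds are known for online partial sums and matrix products (Pătraşcu & Demaine, 2006; Alman et al., 2018), but they do not apply to an optimizer, which has all its data in advance. For offline sums, Chazelle (1997) proved $\Omega(n\log\log n)$ for algorithms restricted to addition and subtraction. Our bound is offline, tight and unconditional, and it permits all four arithmetic operations.

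## 2. Problem setup

### 2.1 Computational graph

Let $\mathcal G$ be a DAG with $n$ vertices, each carrying a scalar state $X_k$. Vector states are split into coordinates. The parentless vertices are the *inputs*, and the objective is
$$f=\sum_k l_k(X_{k\cup\mathrm{pa}(k)}),\qquad X_k\leftarrow\Phi_k(X_{\mathrm{pa}(k)})\ \text{ for non-inputs }k.$$
We are given a tree-decomposition of width $\tau\ge1$ in which each set $k\cup\mathrm{pa}(k)$ lies in some bag.

A *schedule* is a topological order of $\mathcal G$. We number the vertices $1,\dots,n$ accordingly. Scheduling all inputs first would remove all feedback. At the other extreme, a schedule is *just-in-time* if only inputs lie between any input and its first child.

### 2.2 The DDP-step

Let $\bar X$ be the current states and $z=X-\bar X$. Let $\tilde l_k(z)$ be the quadratic Taylor polynomial of $l_k$, and let $a_k\cdot z+\frac12z^{\mathsf T}B_kz$ be that of $\Phi_k-\bar X_k$.

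The backward pass starts from $V_n=0$. For $k=n,\dots,1$ it sets $Q_k=V_k+\tilde l_k$ and
$$
V_{k-1}(z_1,\dots,z_{k-1})=
\begin{cases}
\min_{z_k}Q_k, & k\text{ an input},\\
Q_k|_{z_k=a_k\cdot z}+\frac12\lambda_kz^{\mathsf T}B_kz, & \text{otherwise}.
\end{cases}\tag{1}
$$
We assume that $\partial_k^2Q_k>0$ at every input, so that the minimizer $\kappa_k(z_1,\dots,z_{k-1})$ is defined. The three methods differ only in $\lambda_k$.

| Method | $\lambda_k$ |
|---|---|
| DDP | $\partial_kQ_k(0)$ |
| Nonlinear stagewise-Newton | $\partial_kf$, from reverse-mode differentiation |
| iLQR | $0$ |

The forward pass sets, for $k=1,\dots,n$,
$$\hat z_k=\kappa_k(\hat z)\ \text{ at inputs},\qquad \hat z_k=\Phi_k(\bar X+\hat z)-\bar X_k\ \text{ elsewhere}.\tag{2}$$
For any of the three methods, we call the resulting change of the inputs the *DDP-step*. These are the classical methods applied to the chain whose state is the entire history, so only their cost is in question.

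Flop counts exclude evaluating the local functions and their derivatives. They also exclude a one-time combinatorial preprocessing of the graph.

### 2.3 Motivation

Consider a U-shaped network with inputs $u_i,u_i'$,
$$x_i\leftarrow\Phi(x_{i-1},u_i),\qquad y_i\leftarrow\Phi'(y_{i+1},x_i,u'_i),\qquad y_{m+1}=x_m.$$
Its width is at most 3, so its Newton-step takes $O(m)$ flops. In every schedule, however, all of $x_1,\dots,x_m$ are still needed when $x_m$ is evaluated. The value function at that point is in general a dense quadratic in $m$ variables.

A sparse solver avoids this by eliminating variables in a different order. The forward pass (2) does not have that freedom, because $\Phi_k$ can only be evaluated after its arguments.

## 3. Graphical DDP

We never form $V_k$ or $\kappa_k$. Put $m_k=\tilde l_k+\frac12\lambda_kz^{\mathsf T}B_kz$, omitting the second term at inputs. Give each vertex a multiplier $p_k$ and a term
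$$
\psi_k=\begin{cases}
p_k(\hat z_k-z_k), & k\text{ frozen at }\hat z_k,\\
m_k(z)+p_k(a_k\cdot z-z_k), & k\text{ a released non-input},\\
m_k(z)+\frac12p_k^2, & k\text{ a released input}.
\end{cases}
$$

**Lemma 1.** *Suppose that $1,\dots,k$ are frozen and the other vertices are released. Then $\Psi=\sum_j\psi_j$ has a unique stationary point. At this point $p_j=\partial_jV_k(\hat z)$ for $j\le k$, and $z_{k+1}=\kappa_{k+1}(\hat z)$ if $k+1$ is an input.*

*Proof.* See Appendix A.1.

The following algorithm therefore computes the DDP-step. To *read* a variable means to find its value at the current stationary point of $\Psi$.

**Algorithm 1 (Graphical DDP).**

1. Freeze every vertex at $0$.
2. For $k=n,\dots,1$:
   - If $k$ is not an input, set $\lambda_k$. For DDP, read $p_k$ and use $p_k+\partial_k\tilde l_k(0)$.
   - Release $k$.
3. For $k=1,\dots,n$:
   - If $k$ is an input, read $z_k$ and call it $\hat z_k$. Otherwise compute $\hat z_k$ from (2).
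   - Freeze $k$ at $\hat z_k$.

**Theorem 1 (Upper bounds).**

*(a) For every schedule, Algorithm 1 can be run in $O(n\tau^3\log n)$ flops.*

*(b) Every graph has a just-in-time schedule for which it can be run in $O(n\tau^3)$ flops.*

*Proof.* See Appendix A.3.

### 3.1 Complexity of feedback

Consider a scalar integrator with $m$ stages and inputs $u_i,s_i$:
$$
\begin{gathered}
\min\ \sum_{i=1}^m\Big[\frac{u_i^2}{2b_i}+\frac{q_ix_i^2}{2}+\frac{(s_i-1)^2}{2}\Big],\\
w_i\leftarrow u_i+\gamma_is_i^3,\qquad x_i\leftarrow x_{i-1}+w_i,\qquad x_0=0.
\end{gathered}\tag{3}
$$
Its graph is a tree with $n=4m$ vertices, and it has a decomposition of width 2. An *ordering of the stages* defines a just-in-time schedule: list the triples $(u_i,s_i,w_i)$ in that ordering, and then $x_1,\dots,x_m$.

An *arithmetic algorithm* uses $+,-,\times,\div$, real constants and sign tests. It may depend arbitrarily on $m$ and on the ordering.

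**Theorem 2 (Lower bound).** *For every $m$ there is an ordering of the stages with the following property. Any arithmetic algorithm that takes $b,q\in\mathbb R_{>0}^m$ and $\gamma\in\mathbb R^m$, and returns the DDP-step of (3) at $u=s=0$, uses $\Omega(m\log m)$ multiplications and divisions in the worst case. This holds for all three methods.*

*Proof.* See Appendix B.

The Newton-step on the same graph takes $O(m)$ flops for any choice of local functions.

The proof passes through the Hessian of (3) in $u$,
$$H=\operatorname{diag}(1/b)+G,\qquad G_{ij}=\sum_{l\ge\max(i,j)}q_l.\tag{4}$$
Arrange $H$ in the given ordering and write $H=W^{\mathsf T}\Lambda W$, with $W$ unit lower triangular and $\Lambda$ diagonal. The entries of $\Lambda$ are the *pivots* obtained by eliminating the last variable first.

**Theorem 3 (Pivots).** *For every $m$ there is an ordering for which computing $\Lambda$ from $(b,q)$, on any nonempty open set where it is defined, takes $\Omega(m\log m)$ multiplications and divisions.*

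*Proof.* See Appendices B.3 and C.

## 4. Special cases

### 4.1 Optimal control and skip connections

On the optimal-control chain, the schedule of Theorem 1(b) is $u_0,x_1,u_1,x_2,\dots$, and Algorithm 1 returns the classical step. On the network of Section 2.3 it returns the state-augmented step in $O(m)$ flops, although the dense value functions have $\Theta(m^2)$ coefficients.

### 4.2 Cholesky pivots in a prescribed order

**Corollary 1.** *The pivots of an $n\times n$ positive definite matrix whose graph is a tree have worst-case arithmetic complexity $\Theta(n\log n)$ when the elimination order is prescribed.*

*Proof.* The matrix $G^{-1}$ is tridiagonal and is computed from $q$ in $O(m)$ flops. Hence
$$\begin{bmatrix}G^{-1}&I\\ I&-\operatorname{diag}(1/b)\end{bmatrix}\tag{5}$$
has a tree as its graph. It is positive definite when $q>0$ and the $b_i$ are negative and close to zero. Eliminating the first block leaves $-H$, so Theorem 3 applies. The upper bound is in Appendix A.3. ∎

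### 4.3 Out-of-sequence filtering

Consider a scalar random walk, with time running from $m$ down to $1$ and increment variances $q_i$. Observe it with independent noises of variance $1/b_i$. The covariance of the observations is $H$, and the innovation variances are its pivots when variables are eliminated in order of arrival.

The Kalman filter computes these variances in $O(m)$ flops if the observations arrive in sequence. By Theorem 3, and by Appendix A.3 applied to (5), the worst arrival order costs $\Theta(m\log m)$. Knowing the order and all the variances in advance does not help.

## 5. Discussion

At bounded tree-width, all three feedback methods admit linear-time iterations in which every input is chosen just in time. A prescribed schedule, such as a fixed order in which decisions must be committed, can cost a logarithmic factor and no more.

The results concern exact arithmetic. The hard ordering comes from an averaging argument, and we do not show that a uniformly random ordering is hard. The bounds are tight in $n$, while the optimal dependence on $\tau$ remains open.

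## References

- Alman, J., Wang, J. R., and Yu, H. Cell-probe lower bounds from online communication complexity. *STOC*, 2018.
- Baur, W. and Strassen, V. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22, 1983.
- Bodlaender, H. L. and Hagerup, T. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.* 27, 1998.
- Bürgisser, P., Clausen, M., and Shokrollahi, M. A. *Algebraic Complexity Theory*. Springer, 1997.
- Chazelle, B. Lower bounds for off-line range searching. *Discrete Comput. Geom.* 17, 1997.
- Delcher, A. L., Grove, A. J., Kasif, S., and Pearl, J. Logarithmic-time updates and queries in probabilistic networks. *JAIR* 4, 1996.
- Eskin, A., Kontsevich, M., and Zorich, A. Sum of Lyapunov exponents of the Hodge bundle with respect to the Teichmüller geodesic flow. *Publ. Math. IHÉS* 120, 2014.
- Fan, D. D. and Theodorou, E. A. Differential dynamic programming for time-delayed systems. *CDC*, 2016.
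- Forni, G. Deviation of ergodic averages for area-preserving flows on surfaces of higher genus. *Ann. of Math.* 155, 2002.
- Frederickson, G. N. Ambivalent data structures for dynamic 2-edge-connectivity and k smallest spanning trees. *SIAM J. Comput.* 26, 1997.
- Jacobson, D. H. and Mayne, D. Q. *Differential Dynamic Programming*. Elsevier, 1970.
- Kloks, T. *Treewidth: Computations and Approximations*. Springer, 1994.
- Li, W. and Todorov, E. Iterative linear quadratic regulator design for nonlinear biological movement systems. *ICINCO*, 2004.
- Liao, L.-Z. and Shoemaker, C. A. Advantages of differential dynamic programming over Newton's method for discrete-time optimal control problems. Technical report, Cornell, 1992.
- Liu, G.-H., Chen, T., and Theodorou, E. A. A differential game theoretic neural optimizer for training residual networks. arXiv:2007.08880, 2020.
- Onsager, L. Electrostatic interaction of molecules. *J. Phys. Chem.* 43, 1939.
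- Papachristoudis, G. and Fisher, J. W. Adaptive belief propagation. *ICML*, 2015.
- Pătraşcu, M. and Demaine, E. D. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.* 35, 2006.
- Rahimi, A. The Hessian of tall-skinny networks is easy to invert. arXiv:2601.06096, 2026.
- Srinivasan, A. and Todorov, E. Computing the Newton-step faster than Hessian accumulation. arXiv:2108.01219, 2021.
- Strassen, V. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numer. Math.* 20, 1973.

## A. Graphical DDP

### A.1 Proof of Lemma 1

Impose $z_j=\hat z_j$ for $j\le k$, and $z_j=a_j\cdot z$ for non-inputs $j>k$. These constraints are linearly independent. On their solution set, (1) telescopes to
$$\sum_{j>k}m_j(z)=V_k(\hat z)+\frac12\sum_{\text{inputs }j>k}(\partial_j^2Q_j)\,\big(z_j-\kappa_j(z)\big)^2.$$
The residuals $z_j-\kappa_j(z)$ are a unit triangular affine function of the free inputs. The left side is therefore strictly convex on this set. Its minimum is $V_k(\hat z)$, attained where all residuals vanish.

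Apart from the decoupled terms $p_j^2/2$, the function $\Psi$ is the Lagrangian of this problem. It thus has a unique stationary point. Differentiating the stationary value in $\hat z_j$ gives $p_j=\partial_jV_k(\hat z)$. ∎

### A.2 Message passing

Let $\mathcal T$ be a tree-decomposition of maximum degree 3 whose bags hold $O(\tau)$ variables. Let $\Psi(y)=\sum_b\Psi_b(y)$, where $\Psi_b$ is a quadratic in the variables of bag $b$. Assume that $\Psi$ has a unique stationary point at all times. One bag is marked as the *cursor*.

**Lemma 2.** *After $O(|\mathcal T|\tau^3)$ flops of initialization, each of the following takes $O(\tau^3)$ flops: moving the cursor along an edge, changing $\Psi_b$ at the cursor, and reading a variable at the cursor.*

*Proof.* For a directed edge $b\to c$, let $S$ be the variables shared by the two bags. Let $I$ be the other variables on the side of $b$, and let $\Psi'$ be the sum of the terms on that side. Define the message
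$$\mathcal M_{b\to c}=\{(y_S,\partial_S\Psi'(y)):\partial_I\Psi'(y)=0\}.$$
This is an affine subspace, stored as $O(\tau)$ linear equations. The definition does not require any block to be invertible.

To compute it, take as unknowns the variables of $b$ and one vector $g_d$ for each other neighbour $d$. Require $(y_{S_d},g_d)\in\mathcal M_{d\to b}$, where $S_d$ is the set shared by $d$ and $b$. Put $g=\nabla\Psi_b+\sum_dg_d$, padding with zeros, and require $g$ to vanish outside $S$. Then project onto $(y_S,g_S)$. This is Gaussian elimination with $O(\tau)$ equations and unknowns.

Using all neighbours and requiring $g=0$ gives instead the stationary values of the variables of $b$.

We store the messages directed towards the cursor. A change at the cursor affects none of them, and a move requires one new message. ∎

### A.3 Proof of Theorem 1

Assign $\psi_k$ to a bag $h(k)$ containing $k\cup\mathrm{pa}(k)$. By Lemmas 1 and 2, Algorithm 1 costs
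$$O\Big(\tau^3\Big[n+|\mathcal T|+\sum_{k<n}\operatorname{dist}_{\mathcal T}\big(h(k),h(k+1)\big)\Big]\Big).\tag{6}$$

**(a)** A decomposition of width $\tau$ can be converted into a binary one with $O(n)$ bags, depth $O(\log n)$ and width at most $3\tau+2$ (Bodlaender & Hagerup, 1998). Every distance in (6) is then $O(\log n)$.

**(b)** Start with a decomposition of width $\tau$ and maximum degree 3, with at most $4n$ bags, in which adjacent bags differ by at most one vertex (Kloks, 1994). Following Frederickson (1997), merge adjacent clusters of bags whenever their union has at most $\tau$ original bags and at most three neighbours. Each final cluster contains at most $2\tau$ vertices.

Suppose that more than one cluster remains. At least half of the clusters have degree at most 2. Each of these either has more than $\tau/2$ original bags or is adjacent to a cluster that does, since otherwise it could be merged. So there are $O(n/\tau)$ clusters. Use them as the bags of $\mathcal T$; their sizes sum to $O(n)$.

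Define $\mathrm{Visit}(v)$ as follows: visit the unvisited parents of $v$, non-inputs first, and then append $v$ to the schedule. Call it on the sinks, in the order in which a depth-first tour of $\mathcal T$ meets their assigned bags. The resulting schedule is topological and just-in-time.

Let the cursor follow the calls and returns, so that it is at $h(v)$ when $v$ is appended. A call from $v$ to its parent $p$ moves from $h(v)$ to $h(p)$. Both bags contain $p$, and hence so does every bag between them. Each $p$ is called once, so all calls and returns together take at most twice the sum of the bag sizes.

Moving between sinks takes at most $2|\mathcal T|$ further steps. The sum in (6) is therefore $O(n)$. ∎

**Pivots.** Let $A$ be a symmetric matrix of width $\tau$ with nonzero leading principal minors. The function
$$\tfrac12z^{\mathsf T}Az-z_k+\sum_{j\le k}\tfrac12p_j^2+\sum_{j>k}p_jz_j$$
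has a unique stationary point, at which $z_k$ is the reciprocal of the $k$-th pivot. Passing from $k$ to $k+1$ changes terms at two bags. As in (a), all pivots are obtained in $O(n\tau^3\log n)$ flops.

## B. Complexity of feedback

### B.1 Algebraic tools

For a list $F$ of rational functions, let $\operatorname{cost}(F)$ be the least number of multiplications and divisions in a straight-line program over $\mathbb C$ that computes $F$. Linear combinations with constant coefficients are free.

It suffices to bound this quantity. Indeed, run an arithmetic algorithm on an input whose coordinates are algebraically independent over its constants. Every tested quantity is either identically zero or nonzero at that input. The same branch is therefore taken on a neighbourhood, and it computes $F$ identically.

We use three standard results; see Bürgisser et al. (1997, Chapters 7–8).

- **Derivative inequality** (Baur & Strassen, 1983). For a single rational function $F$, we have $\operatorname{cost}(\nabla F)\le3\operatorname{cost}(F)$.
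- **Degree bound** (Strassen, 1973). The graph of a polynomial map $F$ has degree at most $2^{\operatorname{cost}(F)}$.
- **Bézout's inequality.** If hyperplanes and $N$ quadrics cut an affine variety of degree $d$ in a finite set, that set has at most $2^Nd$ points.

### B.2 From the step to the pivots

We show that Theorem 3 implies Theorem 2. In this subsection, stages are indexed by their position in the ordering.

At $s=0$, every $B_k$ in (3) vanishes, so the three methods coincide. The linearized assignment is $w_t=u_t$, and the policy for $s_t$ is the constant $1$.

By Appendix A.1, the policy for $u_t$ is found by minimizing
$$\tfrac12w^{\mathsf T}Hw=\tfrac12\sum_j\Lambda_j(Ww)_j^2$$
over $w_t,\dots,w_m$, with the earlier $w_j$ at their true values. Thus $u_t=-\sum_{j<t}W_{tj}w_j$. The forward pass then sets $w_t=u_t+\gamma_t$. Consequently $Ww=\gamma$, and the step satisfies
$$u+\gamma=w=W^{-1}\gamma.$$

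Let $c=\operatorname{cost}(u)$. For new variables $v$, the gradient of $v^{\mathsf T}w$ in $\gamma$ is $W^{-\mathsf T}v$, so this vector has cost at most $3(c+m)$. It does not depend on $\gamma$. In its program we may therefore replace $\gamma$ by constants for which no divisor vanishes identically.

Now substitute $v=Hw$. Given $w$, this costs $O(m)$, because $G=C^{\mathsf T}\operatorname{diag}(q)\,C$ for a constant summation matrix $C$. The substitution $v=HW^{-1}\gamma$ is an invertible linear change of variables over $\mathbb C(b,q)$, so it creates no division by zero. The result is
$$W^{-\mathsf T}HW^{-1}\gamma=\Lambda\gamma.$$
Dividing by the $\gamma_t$ and again fixing $\gamma$ gives $\operatorname{cost}(\Lambda)\le4c+O(m)$. ∎

### B.3 Proof of Theorem 3

Let $\sigma_1,\dots,\sigma_N$ be real intervals with distinct endpoints. Call the gaps $I_1,\dots,I_{2N-1}$ between consecutive endpoints *cells*. Define the *signed interval matrix*
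$$K_{tj}=\mathbf 1[I_j\subset\sigma_t]\;(-1)^{\#\{l<t\,:\,I_j\subset\sigma_l\}}.$$

**Lemma 3.** *For every perfect square $N$, there are intervals and a set $J$ of $N$ columns such that $\log|\det K_J|\ge\frac1{16}N\log N-O(N)$.*

The lemma is proved in Appendix C. Apply it with the largest square $N\le m/8$. Stages now have their original indices.

**Transfer matrices.** For a set $S$ of stages, define the polynomial
$$P_S=\det H_{SS}\prod_{i\in S}b_i=\sum_{I\subseteq S}\det G_{II}\prod_{i\in I}b_i.$$
If $S$ is a final segment of the ordering, $\det H_{SS}$ is a product of pivots. All such $P_S$ can therefore be computed from $\Lambda$ and $b$ at cost $O(m)$.

For $I=\{i_1<\dots<i_r\}$ and $i_{r+1}=m+1$, subtracting consecutive rows and columns gives
$$\det G_{II}=\prod_{a=1}^r(q_{i_a}+\dots+q_{i_{a+1}-1}).$$
Expanding the following product as a sum over paths then shows that
$$
P_S=\Big[\prod_{i=1}^mU\big(b_i\mathbf 1[i\in S]\big)L(q_i)\Big]_{11},\qquad
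U(b)=\begin{bmatrix}1&b\\0&1\end{bmatrix},\quad L(q)=\begin{bmatrix}1&0\\q&1\end{bmatrix}.\tag{7}
$$

**The ordering.** Read the endpoints and cells from left to right, and give each of them two consecutive stages. This uses $8N-2$ stages.

Order the unused stages first. Follow them by the four endpoint stages of $\sigma_N$, then those of $\sigma_{N-1}$, and so on down to $\sigma_1$. Put the cell stages last.

For $0\le t\le N$, let $S_t$ consist of the cell stages and the endpoint stages of $\sigma_1,\dots,\sigma_t$. Each $S_t$ is a final segment. Let $\mathcal V$ be the complex graph of $(b,q)\mapsto(P_{S_0},\dots,P_{S_N})$. The degree bound gives
$$\log_2\deg\mathcal V\le\operatorname{cost}(\Lambda)+O(m).\tag{8}$$

**A section of $\mathcal V$.** Set $(b_i,q_i)=(0,0)$ at unused stages.

At the two stages of an endpoint, set $(b_i,q_i)$ to $(2,-1)$ and $(1,1)$. If these stages are outside $S$, they contribute $L(-1)L(1)=I$ to (7). If they are in $S$, they contribute
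$$U(2)L(-1)U(1)L(1)=\begin{bmatrix}0&1\\-1&0\end{bmatrix}=:R.$$

At the two stages of cell $j$, set $(b_i,q_i)$ to $(-X_j,Y_j-1)$ and $(1,X_j-1)$, where $X_jY_j=1$. They contribute
$$\begin{bmatrix}X_j&-X_j\\Y_j-1&1\end{bmatrix}\begin{bmatrix}X_j&1\\X_j-1&1\end{bmatrix}=\begin{bmatrix}X_j&0\\0&X_j^{-1}\end{bmatrix}.$$
Fix $X_j=Y_j=1$ for $j\notin J$. All these conditions on $(b,q)$ are affine-linear, except for the $N$ quadrics $X_jY_j=1$ with $j\in J$.

Moving $R$ past such a diagonal matrix inverts that matrix, and $R^2=-I$. Hence
$$P_{S_t}=(-1)^t\prod_jX_j^{M_{tj}},\qquad M_{tj}=(-1)^{\#\{l\le t\,:\,I_j\subset\sigma_l\}}.$$

Finally, impose the hyperplanes $P_{S_t}+P_{S_{t-1}}=0$ for $1\le t\le N$. Since $M_{t-1,j}-M_{tj}=2K_{tj}$, they say that
$$\prod_{j\in J}X_j^{2K_{tj}}=1\qquad(1\le t\le N).$$
By the Smith normal form, this system has exactly $2^N|\det K_J|$ solutions in $(\mathbb C^*)^N$. Bézout's inequality gives $\deg\mathcal V\ge|\det K_J|$. With (8) and Lemma 3,
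$$\operatorname{cost}(\Lambda)\ge\tfrac1{128}\,m\log_2m-O(m).\qquad∎$$

## C. Signed interval matrices

This appendix proves Lemma 3, with notation independent of the earlier sections.

We lift the intervals to different heights in the complex plane and study a matrix of integrals along them. When the intervals are far apart, this matrix is close to the identity. When they return to the real line, it factors as $KB$, where $B$ has small minors after normalization. Subharmonicity then forces $K$ to have a large minor.

The idea of using subharmonicity of a period determinant comes from the study of Lyapunov exponents of the Hodge bundle (Forni, 2002; Eskin et al., 2014). No result of that theory is needed here.

Let $\mu$ be the largest absolute $N\times N$ minor of any signed interval matrix with $N$ rows. Write $N=\nu^2$ and $r=\nu^{-1/2}$. We may assume that $\nu$ is large.

### C.1 A holomorphic function

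For $1\le t\le N$, write $t-1=\nu b_t+a_t$ with $0\le a_t,b_t<\nu$. Given $\xi\in[0,1]^N$, put
$$c_t(\zeta)=\sqrt\nu\,\big(2a_t+\xi_t+\zeta(b_t+a_t/\nu)\big).$$
For $\operatorname{Im}\zeta>0$, the heights $\operatorname{Im}c_t$ strictly increase with $t$. Let $z_1,\dots,z_{2N}$ be the points $c_t\pm1$.

Let $y(z)=\sqrt{z^2-1}$ be the branch that is holomorphic off $[-1,1]$ and asymptotic to $z$. Let $d\alpha=du/(\pi\sqrt{1-u^2})$ be the arcsine probability measure on $[-1,1]$. Put $p_j(w)=\prod_{l\ne j}(w-c_l)$, and define
$$
A_{tj}=\int\frac{p_j(c_t+u)}{\prod_{l\ne t}y(c_t+u-c_l)}\,d\alpha(u),\qquad
\Gamma=\prod_{t<l}\Big(1-\frac4{(c_t-c_l)^2}\Big).
$$
The function $F=\Gamma\cdot(\det A)^4$ is holomorphic for $\operatorname{Im}\zeta>0$.

With $h_t(u)=\prod_{l\ne t}\frac{c_t+u-c_l}{y(c_t+u-c_l)}$, we can also write
$$A_{tt}=\int h_t\,d\alpha,\qquad A_{tj}=\int\frac{u\,h_t(u)}{u+c_t-c_j}\,d\alpha\quad(j\ne t).\tag{9}$$

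We claim that, for every $\xi$,
$$\log|F(i)|\le\int_{\mathbb R}\log|F(\zeta)|\,\frac{d\zeta}{\pi(1+\zeta^2)}.\tag{10}$$

Let $Z\subset\mathbb R$ be the finite set of $\zeta$ at which two of the $z_a$ coincide. Let $\delta$ be the least distance between two of the $z_a$. Any $w$ is at distance less than $\delta/2$ from at most one of them. For bounded $\zeta$, the integrand of $A_{tj}$ with respect to $du$ is therefore at most a constant times
$$\delta^{-N}\sum_a|c_t+u-z_a|^{-1/2}.$$
This is bounded in $L^{3/2}(du)$, locally uniformly away from $Z$. By uniform integrability, $F$ extends continuously to $\mathbb R\setminus Z$. The same estimate shows that it grows at most like a power near $Z$, and (9) shows that $F\to1$ at infinity.

For large $M$, multiplying $F$ by $\prod_{\zeta_0\in Z}\big((\zeta-\zeta_0)/(\zeta+i)\big)^M$ makes it continuous on the closed half-plane, including infinity. The product satisfies (10) by subharmonicity. The multiplier satisfies (10) with equality, which proves the claim.

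### C.2 The interior value

At $\zeta=i$,
$$|c_t-c_l|\ge\tfrac12\sqrt\nu\,\max(|a_t-a_l|,|b_t-b_l|).$$
For fixed $t$, at most $8j$ indices $l$ make this maximum equal to $j$. Hence, uniformly in $t$ and $\xi$,
$$\sum_{l\ne t}|c_t-c_l|^{-2}=O\Big(\frac{\log\nu}\nu\Big),\qquad\sum_{l\ne t}|c_t-c_l|^{-1}=O(\sqrt\nu).$$

Since $z/y(z)=1+O(|z|^{-2})$, we get $h_t=1+O(\log\nu/\nu)$. Since $\int u\,d\alpha=0$, we have $\int\frac u{u+d}\,d\alpha=O(|d|^{-2})$ for $|d|\geq2$. Thus (9) gives
$$\sum_j|(A-I)_{tj}|=O\Big(\frac{\log\nu}{\sqrt\nu}\Big)\le\frac12.$$
Every eigenvalue of $A$ therefore has modulus at least $1/2$. Also $\log|\Gamma|=O(N\log\nu/\nu)$. We conclude that
$$\log|F(i)|\ge-O(N).\tag{11}$$

### C.3 The boundary values

Let $\zeta\in\mathbb R\setminus Z$, and let $K$ be the signed interval matrix of $\sigma_t=[c_t-1,c_t+1]$. These intervals lie in
$$\Omega=\big[-3rN(1+|\zeta|),\ 3rN(1+|\zeta|)\big].$$

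**Factorization.** In row $t$ of $A$, the argument of $y(w-c_l)$ reaches the real axis from above if $l<t$, and from below if $l>t$. The two boundary values of $y$ are opposite on $(-1,1)$ and equal elsewhere.

Put $Y(w)=\prod_ly(w-c_l-i0)$, and note that $\sqrt{1-u^2}=i\,y(u-i0)$. Splitting each integral into cells gives
$$A=KB,\qquad B_{kj}=\frac1{\pi i}\int_{I_k}\frac{p_j(w)}{Y(w)}\,dw.$$

Let $\Delta$ denote the Vandermonde product. The $p_j$ have degree $N-1$, so $\det[p_j(w_k)]$ is a constant multiple of $\Delta(w)$. Evaluating at $w=c$ shows that the constant is $\pm\Delta(c)$. Moreover, $|\Delta(z)|=2^N|\Delta(c)|^4|\Gamma|$.

Apply Cauchy–Binet to $KB$. Each maximal minor of $B$ is an integral over a product of $N$ distinct cells, and these boxes are disjoint subsets of $\{w_1<\dots<w_N\}$. Therefore
$$|F(\zeta)|^{1/4}\le\frac\mu{N!}\int_{\Omega^N}|\Delta(w)|\,|\Delta(z)|^{1/4}\prod_{k,a}|w_k-z_a|^{-1/2}\,dw.\tag{12}$$

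**An electrostatic bound.** We use a version of the inequality of Onsager (1939). For real $x$,
$$\log|x+ir|=\log r+\int_0^\infty(1-\cos\omega x)\,e^{-r\omega}\frac{d\omega}\omega.$$
So, for real points $x_a$ with real charges $e_a$ summing to zero,
$$\sum_{a,b}e_ae_b\log|x_a-x_b+ir|=-\int_0^\infty\Big|\sum_ae_ae^{i\omega x_a}\Big|^2e^{-r\omega}\frac{d\omega}\omega\le0.$$

Give each $w_k$ the charge $1$ and each $z_a$ the charge $-1/2$. The squared charges sum to $3N/2$. Separating the diagonal terms yields
$$\prod_{a<b}|x_a-x_b+ir|^{e_ae_b}\le r^{-3N/4}.$$

The integrand of (12) is this product with $ir$ deleted. The deletion decreases the factors belonging to like charges. It multiplies the remaining factors by $\prod_k\rho(w_k)$, where
$$\rho(w)=\prod_t\varphi(w-c_t),\qquad\varphi(x)=\prod_\pm\Big(1+\frac{r^2}{(x\pm1)^2}\Big)^{1/4}.$$
Hence
$$|F(\zeta)|^{1/4}\le\frac{\mu\,r^{-3N/4}}{N!}\Big(\int_\Omega\rho\Big)^N.\tag{13}$$

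### C.4 Averaging

Write $\varphi=(1+\beta_+)(1+\beta_-)$. By scaling, $\int_{\mathbb R}\beta_\pm=O(r)$. At every $x$, one of $|x\pm1|$ is at least $1\ge r$, so $\min(\beta_+,\beta_-)\le1$. Thus $0\le\varphi-1\le2(\beta_++\beta_-)$, and
$$\int_{\mathbb R}(\varphi-1)=O(r).$$

Now choose the $\xi_t$ independently and uniformly from $[0,1]$, and fix a real $\zeta$. Each $c_t$ is uniform on an interval of length $\sqrt\nu$ with left endpoint
$$\sqrt\nu\,\big(a_t(2+\zeta/\nu)+b_t\zeta\big).$$
At least one of the coefficients $2+\zeta/\nu$ and $\zeta$ has modulus at least 1. Any point therefore lies in at most $2\nu$ of these intervals, so the densities of the $c_t$ sum to at most $2\sqrt\nu=2/r$.

By independence,
$$\mathbb E\rho(w)\le\exp\sum_t\mathbb E\big[\varphi(w-c_t)-1\big]=O(1).$$
Jensen's inequality gives $\mathbb E\log\int_\Omega\rho\le\log\big(rN(1+|\zeta|)\big)+O(1)$.

Insert (13) into (10) and take expectations. The two integrations can be exchanged because $\log\int_\Omega\rho\ge0$. The function $\log(1+|\zeta|)$ is integrable against the measure in (10), and $N!\ge(N/e)^N$. Using (11), we obtain
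$$-O(N)\le\log\mu-\tfrac{3N}4\log r+N\log r+O(N).$$
Since $r=N^{-1/4}$, this gives $\log\mu\ge\frac1{16}N\log N-O(N)$, which proves Lemma 3. ∎
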